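# A Sharp Threshold for Principal Component Regression with Semirandom Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) is often applied to data with many missing covariates. If each entry is observed independently with probability $p$, regression can succeed even when no row can be completed. We show that this changes in the semirandom model, where an adversary may reveal additional entries. For $d$ covariates driven by $r$ Gaussian factors, there is a sharp threshold at $p=r/d$. Below it, even $\exp(r^{1/4})$ noiseless samples do not allow an estimator to beat the zero predictor. Above it, a polynomial time algorithm succeeds from polynomially many samples. When $r$ is proportional to $d$, the algorithm attains the minimax error up to logarithmic factors, for noise in both the covariates and the responses. Nuclear norm minimization cannot reach this threshold. Our main technical contribution is a Gaussian likelihood whose log-determinant term is evaluated on simulated observation patterns. Every approximate stationary point of this objective yields an accurate principal subspace, whatever the adversary does.

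## 1 Introduction

In linear regression we have $n$ samples with $d$ covariates each, arranged as the rows of a matrix $M^*$, and responses

$$y=M^*\beta^*+\xi. \tag{1}$$

When the covariates are strongly correlated, $M^*$ is modeled as having rank $r<d$, and PCR regresses on its top $r$ components. Agarwal et al. (2019) showed that this redundancy also protects against missing and noisy covariates. Their analysis assumes that all entries are seen independently with a common probability $p$.

Bhaskara, Ruwanpathirana and Wijewardena (2021) replaced that assumption by a *semirandom* one. After the random entries are drawn, an adversary who knows the data reveals any further entries it likes. Their algorithm completes the matrix with a semidefinite program (SDP) and then regresses. It needs about $r^2\log^3 n$ random entries per row, and its error bound has a term that grows with $n$. They also remark that estimating the matrix seems hard to avoid. This leaves a basic question: *When is regression possible from semirandom observations, and is it any easier than completion?*

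**Two natural guesses.** One might expect regression to be much easier. Under random observations, the covariance can be estimated from pairs of entries, so very few entries per row suffice (Loh and Wainwright, 2012; Cao et al., 2023), and extra correct entries look harmless. One might also expect efficient algorithms to pay for robustness. The adversary biases moment estimates and creates bad local optima (Cheng and Ge, 2018), while the SDP needs more entries than a count of parameters suggests.

In the Gaussian factor model, both guesses are wrong. Regression needs about $r$ random entries per row, as many as it takes to complete a row when the row space is *known*. That many are also enough for a polynomial time algorithm that does not know the row space.

### 1.1 Our results

The models are defined in Section 2. Here $\sigma$ and $\gamma$ are the noise levels of the covariates and the responses.

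**Result about matrix completion.** Our first result holds for a general row space.

**Theorem (informal).** Suppose that someone who knows the row space can stably reconstruct a row from entries sampled at a rate slightly below $p$. If $M^*$ has bounded entries, is well conditioned and has polynomially many rows, then a polynomial time algorithm recovers it from semirandom observations with average error $\widetilde O(\sigma)$ per entry.

The formal statement is Theorem 1. It holds at every noise level, and when the stability parameters are constant the error has no polynomial dependence on $r$, $d$ or $n$.

**Result about PCR.** Suppose the covariates follow a Gaussian factor model, scaled so that predicting zero has mean squared error (MSE) about 1.

**Theorem (informal).** Fix $\varepsilon>0$ and let $\mathrm{poly}(d)\le n\le \exp(r^{1/4})$.

- If $p\le(1-\varepsilon)r/d$, the minimax MSE is $1-o(1)$, even if $\sigma=\gamma=0$ and the row space is known.
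- If $p\ge(1+\varepsilon)r/d$ and $\sigma=0$, a polynomial time algorithm attains the full-data rate $\gamma^2r/n$.
- If $(1+\varepsilon)r/d\le p\le1-\varepsilon$ and $r\ge\varepsilon d$, the minimax MSE is, up to logarithmic factors,
$$\min\{1,\ \gamma^2r/n+\sigma^2r\},$$
and it is attained in polynomial time.

The formal statement is Theorem 3, whose upper bound also has an additive term $e^{-d}$. In the last regime, consistent regression needs $\sigma$ below roughly $r^{-1/2}$. Under purely random observations, neither this barrier nor the barrier at $r/d$ exists.

### 1.2 Related work

Semirandom matrix completion was studied by Cheng and Ge (2018). Kelner et al. (2024) gave a nearly linear time algorithm that tolerates noise, for $p\ge \mathrm{poly}(r,\mu,\log d)/d$, where $\mu$ is the incoherence. Gao et al. (2026) extended the preprocessing of Cheng and Ge to noisy and one-bit data. Noiseless guarantees for nuclear norm minimization, such as that of Chen (2015), also carry over to the semirandom model. These results cover square matrices, which ours do not. To our knowledge, none of them reaches $(1+\varepsilon)r$ entries per row.

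Pimentel-Alarcón et al. (2016) showed that $r+1$ suitably placed entries per row identify a generic tall matrix. The closest algorithmic precursor is the work of Xin and Wipf (2014). They replace the nuclear norm by a Gaussian likelihood, observe empirical recovery at the degrees-of-freedom limit, and rule out bad local minima at rank one. We modify this likelihood and analyze it at every rank.

Our lower bounds match two Gaussian densities by revealing values selectively. This device comes from work on realizable contamination (Ma et al., 2024; Verchand et al., 2026). In that model, Caramanis et al. (2026) prove superpolynomial sample lower bounds for regression with partially masked, full-rank covariates. Our adversary can only add entries. The new step is that, up to $p=r/d$, a noiseless low-rank signal supplies the Gaussian noise that the device needs.

## 2 Notation and preliminaries

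For $S\subseteq[d]$, we write $v_S$ for a subvector, $K_S$ for a principal submatrix, and $V_S=\{v_S:v\in V\}$ for a subspace $V$. The orthogonal projector onto $V$ is $P_V$. Unlabeled norms are Euclidean or spectral, and $\operatorname{avg}$ means $\frac1n\sum_{i=1}^n$. A *$p$-random set* contains each $j\in[d]$ independently with probability $p$. We assume $d\ge2$, and $c,C$ denote absolute constants. Running times treat eigendecomposition and convex quadratic programming as polynomial time primitives.

We use three standard facts.

- **(F1)** Any $m\ge l$ real polynomials of degree at most $D$ in $l$ variables take at most $(8eDm/l)^l$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F2)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix $G$ with $a\ge b$ are all within $\sqrt b+t$ of $\sqrt a$ (Davidson and Szarek, 2001).
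- **(F3)** If $a\ge(1+\varepsilon)b$, then with probability tending to 1 as $a\to\infty$, we have $\|Gu\|_1\ge c_\varepsilon a\|u\|$ for all $u$. This is Kashin's theorem on random subspaces (Kashin, 1977) combined with (F2).

### 2.1 Model for semirandom matrix completion

The matrix $M^*\in\mathbb R^{n\times d}$ has rank $r$, row space $V$ and rows $m_i$. The noisy matrix $M$ has rows $x_i=m_i+e_i$. Independent $p$-random sets $S_1,\dots,S_n$ are drawn independently of $M^*$ and $M$. An adversary who sees all of this chooses sets $\widetilde S_i\supseteq S_i$. The algorithm receives the sets $\widetilde S_i$ and the values $(x_i)_{\widetilde S_i}$.

Given $\theta\in(0,1]$, call $S$ *stable* if $\|v_S\|\ge\theta\|v\|$ for all $v\in V$. We make two assumptions.

- **(A1)** For some $\alpha\in(0,p)$, a $(p-\alpha)$-random set is stable with probability at least $1-\delta$.
- **(A2)** $|M^*_{ij}|\le R$, $\ \sigma_r(M^*)\ge s\sqrt n$, and $\|e_i\|\le\nu$ for all $i$, where $s,\nu>0$.

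The algorithm knows $p,\alpha,\theta,R,s$ and $\nu$. By (A1), a $p$-random set can be written as $S=S^0\cup S^1$, where $S^0$ is stable with probability at least $1-\delta$ and $S^1$ is an independent $\alpha$-random set.

### 2.2 The PCR model

The responses follow (1), where $\xi\sim N(0,\gamma^2I)$ is independent of everything above, including the adversary. The loss is

$$\mathrm{MSE}(\widehat\beta)=\tfrac1n\|M^*(\widehat\beta-\beta^*)\|^2.$$

In the *Gaussian factor model*, $m_i=Au_i$. Here $A\in\mathbb R^{d\times r}$ has i.i.d. $N(0,1/r)$ entries, $u_i\sim N(0,I_r)$, and $e_i\sim N(0,\sigma^2I_d)$, all independently. The noiseless response is $\langle w,u_i\rangle$ for an unknown $w$ with $\|w\|\le1$, so $\beta^*$ is any solution of $A^T\beta^*=w$. The adversary knows $A$, and the learner knows $r,p,\sigma,\gamma$.

## 3 Semirandom matrix completion at the threshold

For $K\succ0$, let $G_S$ be $(K_S)^{-1}$ padded with zeros to size $d\times d$. Then $x^TG_Sx$ is the least value of $z^TK^{-1}z$ over vectors $z$ that agree with $x$ on $S$. Nuclear norm minimization amounts to minimizing $\operatorname{tr}K+\sum_i x_i^TG_{\widetilde S_i}x_i$. The Gaussian likelihood uses $\sum_i\log\det K_{\widetilde S_i}$ in place of $\operatorname{tr}K$, which lets the adversary influence the penalty.

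We instead draw our own independent $p$-random sets $T_1,\dots,T_n$ and use

$$F(K)=\operatorname{avg}\log\det K_{T_i}+\operatorname{avg}\,x_i^TG_{\widetilde S_i}x_i+\tau\operatorname{tr}K^{-1}-3\eta\log\det K. \tag{2}$$

The adversary now affects only the second term, and can only increase it. Let $\Gamma=K^{1/2}\nabla F(K)K^{1/2}$.

**Parameter choices.** Set

$$\omega=\frac{\alpha\theta^2}{8},\quad k=\max\Big\{\frac{\theta^2}{32},\frac{500\,\nu\sqrt d}{s\theta\omega^2}\Big\},\quad \tau=\frac{200\nu^2}{\omega^2k},\quad t=\frac{4\tau}{\omega},\quad\eta=\frac{\omega k}{200d}.$$

**Algorithm 1: Completion with simulated masks**

1. If $k>d$, return $Z=0$. Otherwise draw the $T_i$ and set $K=(\tau+\max_i\|(x_i)_{\widetilde S_i}\|^2)I$.
2. While $\Gamma$ has a unit eigenvector $u$ with $|u^T\Gamma u|>\eta$, update
$$K\leftarrow K-\tfrac\eta2\operatorname{sign}(u^T\Gamma u)\,K^{1/2}uu^TK^{1/2}.$$
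3. Let $W$ be the span of the eigenvectors of $K$ with eigenvalue above $t$.
4. Let $\widehat m_i$ minimize $\operatorname{dist}^2(m,W)+\|(m-x_i)_{\widetilde S_i}\|^2$ over $\|m\|_\infty\le R$. Return the matrix $Z$ with rows $Z_i=P_W\widehat m_i$.

Below, $O_{\alpha,\theta}$ hides a fixed polynomial in $1/(\alpha\theta)$.

**Theorem 1.** *Assume (A1), (A2) and*

$$\frac n{\log n}\ge \frac{C\,d^7(R/s)^2}{(\alpha\theta^4)^4}. \tag{3}$$

*With probability at least $1-n\delta-e^{-d}$, the following holds for every choice of the sets $\widetilde S_i$. Algorithm 1 runs in time polynomial in $n$ and $\log(1+R/\nu)$, its output has rank at most $r+k$, and*

$$\Delta:=\big(\operatorname{avg}\|Z_i-m_i\|_1^2\big)^{1/2}\le O_{\alpha,\theta}\Big(\nu\sqrt d\,\big(1+\tfrac Rs\log d\big)\Big). \tag{4}$$

*If $k=\theta^2/32$, then also $\|Z-M^*\|_F\le O_{\alpha,\theta}(\nu\sqrt n)$.*

For Gaussian noise, $\nu\approx\sigma\sqrt d$, so (4) gives error $\widetilde O(\sigma)$ per entry when $R/s$ is polylogarithmic. Without noise, $\nu$ may be taken exponentially small.

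If $k>d$, then $\Delta\le Rd\le Rk$, which gives (4). So assume $k\le d$. We may also assume $\delta\le1/n$. It follows that $4\eta\le p$, $\ \nu^2/\tau\le d$, $\ \delta\le1/2$ and $r\delta\le\eta d$.

The analysis takes place in coordinates whitened by $K$. The matrix $\Pi_S=K^{1/2}G_SK^{1/2}$ is the orthogonal projector onto $K^{1/2}\mathbb R^S$, so it increases with $S$. Define

$$\bar x_i=K^{-1/2}x_i,\quad z_i=\Pi_{\widetilde S_i}\bar x_i,\quad Q=\operatorname{avg}z_iz_i^T,\quad\widehat\Pi=\operatorname{avg}\Pi_{T_i},\quad\bar\Pi=\mathbb E\,\Pi_S,$$

where $S$ is $p$-random. Differentiating (2) gives

$$\Gamma=\widehat\Pi-Q-\tau K^{-1}-3\eta I. \tag{5}$$

Since $K$ depends on the adversary, we need concentration that is uniform in $K$.

**Lemma 1.** *With probability at least $1-e^{-d}/2$:*

1. *$\|\widehat\Pi-\bar\Pi\|\le\eta$ for all $K\succ0$.*
2. *$\operatorname{avg}\bar x_i^T(\bar\Pi-\Pi_{S_i})\bar x_i\le\frac{\eta^2}4(b+d)$ for all $K\succeq\tau I$, where $b=\operatorname{avg}\|\bar x_i\|^2$.*

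*Proof.* Let $f_1,\dots,f_n$ be independent random functions of at most $2d^2$ real parameters. Suppose each is a ratio of polynomials of degree at most $3d$, with positive denominator. Suppose also that $0\le f_i\le c_i\le1$, where the $c_i$ are deterministic functions of the parameters with $\sum c_i^2\le\lambda\le u^2/2$ and $u\le 1$. We claim that

$$\Pr\Big[\sup\Big|\sum_i(f_i-\mathbb Ef_i)\Big|>u\Big]\le4\,(Cn^2d/u)^{2d^2}e^{-u^2/(32\lambda)}. \tag{6}$$

By Chebyshev's inequality and symmetrization, the left side is at most $2\Pr[\sup|\sum\pm(f_i-f_i')|>u/2]$, with independent copies $f_i'$ and random signs. Condition on the $f_i$ and $f_i'$. Partition the parameter space by comparing each of these functions with every multiple of $u/(8n)$ in $[0,1]$. By (F1) there are at most $(Cn^2d/u)^{2d^2}$ cells. The signed sum varies by at most $u/4$ on a cell. Hoeffding's inequality at one point of each cell proves (6).

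For part 1, use the parameters $(K,x)$ with $x\neq0$, the functions $f_i=x^TG_{T_i}x/(n\,x^TK^{-1}x)$, and $\lambda=1/n$, $u=\eta$.

For part 2, use $f_i=x_i^TG_{S_i}x_i/(n(b+d))$ and $c_i=\|\bar x_i\|^2/(n(b+d))$. Let $L=dR^2/s^2\ge1$. By (A2), $m_im_i^T\preceq L\operatorname{avg}_j m_jm_j^T$. Also $\|K^{-1/2}e_i\|^2\le d$. Hence

$$\|\bar x_i\|^2\le 4L(b+d)+2d\le6L(b+d).$$

As $\sum c_i\le1$, we can take $\lambda=6L/n$ and $u=\eta^2/4$.

In both cases Cramer's rule gives the degree bound. Condition (3) implies $n\ge CLd^2\eta^{-4}\log n$, which makes (6) smaller than $e^{-d}/4$. □

**Lemma 2.** *On the event of Lemma 1, step 2 stops after $O(d\eta^{-2}\log(d+dR/\nu))$ updates.*

*Proof.* Let $K'=K+\lambda K^{1/2}uu^TK^{1/2}$, with $\lambda=\pm\eta/2$ as in step 2, and let $\pi_S=u^T\Pi_Su\in[0,1]$. The rank-one update formulas give the following changes:

- $\log\det K_S$ changes by $\log(1+\lambda\pi_S)$.
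- $x_i^TG_{\widetilde S_i}x_i$ changes by $-\lambda\langle u,z_i\rangle^2/(1+\lambda\pi_{\widetilde S_i})$.
- $\operatorname{tr}K^{-1}$ changes by $-\lambda\,u^TK^{-1}u/(1+\lambda)$.

Both $\lambda/(1+\lambda\pi_S)$ and $\log(1+\lambda)$ are at least $\lambda/(1+\lambda)$. So by (5),

$$F(K')-F(K)\le\lambda\, u^T\widehat\Pi u-\frac{\lambda}{1+\lambda}u^T(\widehat\Pi-\Gamma)u\le\frac{\lambda\, u^T\Gamma u+\lambda^2}{1+\lambda}\le-\frac{\eta^2}5.$$

It remains to bound the range of $F$. Rescale the data so that $\tau=1$. The initial value of $F$ is then $O(d\log(d+dR/\nu))$.

Let $v_j$ be the conditional variance of coordinate $j$ given all earlier coordinates, under $N(0,K)$. Then $v_j\ge\lambda_{\min}(K)$, and $\log\det K_T\ge\sum_{j\in T}\log v_j$, with equality for $T=[d]$. By Lemma 1 at $K=I$, each $j$ lies in a fraction $\widehat p_j\ge p-\eta\ge3\eta$ of the $T_i$. Therefore

$$F(K)\ge\sum_j(\widehat p_j-3\eta)\log v_j+\frac1{\lambda_{\min}(K)}\ge d\min\{0,\log\lambda_{\min}(K)\}+\frac1{\lambda_{\min}(K)}\ge-d\log d.\qquad\square$$

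### 3.1 Proof of Theorem 1

Work on the event of Lemma 1, and let $K$ be any matrix with $\|\Gamma\|\le\eta$. By (5),

$$Q+\tau K^{-1}+\eta I\ \preceq\ \bar\Pi\ \preceq\ Q+\tau K^{-1}+5\eta I. \tag{7}$$

Since $\bar\Pi\preceq I$, this gives $K\succeq\tau I$. Put

$$z_i'=\bar\Pi^{-1/2}z_i,\qquad x_i'=\bar\Pi^{1/2}\bar x_i,$$

$$q=\operatorname{tr}Q=\operatorname{avg}\langle z_i',x_i'\rangle,\qquad a=\operatorname{avg}\|x_i'\|^2,\qquad D=\operatorname{avg}\|z_i'\|^2.$$

We estimate $q$ in two ways. The low rank of the data keeps it from being much larger than $r$. Every direction of $W$ outside $V$ pushes it above $r$.

**Claim 1.** We have $a\le2d$, and

$$\operatorname{avg}\|z_i'-x_i'\|^2\le D-q+\eta d, \tag{8}$$

$$q\le r+\frac\omega8(D-r)+\frac{\omega k}{25}+\eta d. \tag{9}$$

*Proof of Claim 1.* We have $\Pi_{\widetilde S_i}\succeq\Pi_{S_i}$, and $b\le a/\eta$ by (7). Lemma 1 thus gives

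$$q\ge a-\tfrac{\eta^2}4(a/\eta+d).$$

Since $q\le\operatorname{tr}\bar\Pi\le d$, we get $a\le2d$, and then $a\le q+\eta d$. The left side of (8) equals $D-2q+a$, so (8) follows.

Let $P'$ project onto the $r$-dimensional space $\bar\Pi^{1/2}K^{-1/2}V$. By (7), $\operatorname{avg}z_i'z_i'^T\preceq I$, so

$$\operatorname{avg}\|(I-P')z_i'\|^2\ge D-r.$$

Only noise contributes to $(I-P')x_i'$, so its squared norm is at most $\nu^2/\tau=\omega^2k/200$. The inequality $\|f-g\|^2\ge(1-\frac\omega8)\|f\|^2-\frac8\omega\|g\|^2$ now yields

$$\operatorname{avg}\|z_i'-x_i'\|^2\ge\big(1-\tfrac\omega8\big)(D-r)-\tfrac{\omega k}{25}.$$

Comparing with (8) proves (9). □

For the lower bound, we first show that a random set detects vectors outside $V$.

**Claim 2.** For every $w\in\mathbb R^d$ and a $p$-random $S$,

$$\mathbb E\big[\mathbf 1\{S\text{ stable}\}\operatorname{dist}^2(w_S,V_S)\big]\ge\omega\operatorname{dist}^2(w,V).$$

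*Proof of Claim 2.* Condition on a stable $S^0$. Subtracting a vector of $V$ from $w$ changes neither distance, so assume $w_{S^0}\perp V_{S^0}$. Let $v\in V$ attain $\rho=\operatorname{dist}(w_S,V_S)$. By orthogonality, $\|v_{S^0}\|\le\rho$, so $\|v\|\le\rho/\theta$ and $\|w_{S^1}\|\le2\rho/\theta$. Averaging over $S^1$ gives $\mathbb E\rho^2\ge\alpha\theta^2\|w\|^2/4$. Finally, $S^0$ is stable with probability at least $1/2$. □

Write $P=P_W$ and $N=I-P$, and define

$$\ell=\operatorname{tr}(PP_{V^\perp}),\qquad X=\ell+\tfrac4\omega\operatorname{tr}(NQ).$$

Then $\dim W\le r+\ell$. By (7) and the choice of $t$,

$$\bar\Pi\succeq\tau K^{-1}\succeq\tfrac\omega4N. \tag{10}$$

**Claim 3.** We have $D\le r+X$ and

$$q\ge r+\frac\omega4X-\frac{\omega k}{25}-6\eta d. \tag{11}$$

*Proof of Claim 3.* Choose a basis $f_1,\dots,f_d$ that is orthonormal for the inner product defined by $\bar\Pi$, and whose first vectors span $W^\perp$. Then $D=\sum_lf_l^TQf_l$. By (10), the vectors in $W^\perp$ contribute at most $\frac4\omega\operatorname{tr}(NQ)$. Each of the other $\dim W$ vectors contributes at most 1, because $Q\preceq\bar\Pi$. Thus $D\le r+X$.

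For (11), fix a stable $S$. Let $\Phi$ project $\mathbb R^S$ onto $V_S$, and let $\Psi=I-\Phi$. By stability, $\Phi$ has rank $r$ and $\Phi\preceq\theta^{-2}(P_V)_S$. Hence

$$t\operatorname{tr}(\Phi K_S^{-1})\le h_S:=t\theta^{-2}\operatorname{tr}(P_VG_S).$$

Put $K'=KP+tN$ and $H=t(K'_S)^{-1}$. Since $K'\succeq K$ and $K'\succeq tI$, we have $H\preceq tK_S^{-1}$ and $0\preceq H\preceq I$. Therefore

$$\begin{aligned}\operatorname{tr}(P\Pi_S)&=\operatorname{tr}\big((KP)_SK_S^{-1}\big)\ge\operatorname{tr}\big((KP)_S(K'_S)^{-1}\big)\\&=|S|-\operatorname{tr}H+\operatorname{tr}(P_SH)\\&\ge r-h_S+\operatorname{tr}(\Psi(I-H))+\operatorname{tr}(P_SH).\end{aligned}$$

Here $P_S$ is the principal submatrix of $P$. Splitting $\Psi=H\Psi+(I-H)\Psi$ gives

$$\operatorname{tr}(P_S\Psi)=\|P_S^{1/2}\Psi\|_F^2\le2\operatorname{tr}(P_SH)+2\operatorname{tr}(\Psi(I-H)).$$

The left side is the sum of $\operatorname{dist}^2(w_S,V_S)$ over an orthonormal basis of $W$. Unstable sets contribute nonnegatively to $\operatorname{tr}(P\bar\Pi)$. So Claim 2 gives, with $h=\mathbb Eh_S$,

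$$\operatorname{tr}(P\bar\Pi)\ge r-r\delta-h+\omega\ell/2. \tag{12}$$

Next we bound $\operatorname{tr}(PK^{-1})$. List eigenvalues in decreasing order. For a stable $S$, interlacing and Ky Fan's principle give

$$\sum_{l\le r}\frac t{\lambda_l(K)}\le\sum_{l\le r}\frac t{\lambda_l(K_S)}\le t\operatorname{tr}(\Phi K_S^{-1})\le h_S.$$

Averaging over stable sets bounds the left side by $2h$. At most $\ell$ further eigenvalues of $K$ exceed $t$, so $\tau\operatorname{tr}(PK^{-1})\le\frac\omega4(2h+\ell)$. With (12) and the upper bound in (7), this yields

$$\operatorname{tr}(PQ)\ge r+\omega\ell/4-2h-6\eta d.$$

Finally, $s^2P_V\preceq\operatorname{avg}m_im_i^T$, so

$$s^2\,\mathbb E\operatorname{tr}(P_VG_S)\le\operatorname{avg}\|\bar\Pi^{1/2}K^{-1/2}m_i\|^2\le2a+2\nu^2/\tau\le6d.$$

By the choice of $k$, we get $h\le6dt/(s\theta)^2\le\omega k/50$. Adding $\operatorname{tr}(NQ)$ to the bound on $\operatorname{tr}(PQ)$ proves (11). □

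**Claim 4.** We have $\ell\le k$ and $\operatorname{avg}\operatorname{dist}^2(m_i,W)\le C\nu^2/\omega^4$.

*Proof of Claim 4.* Combining (9), (11) and $D-r\le X$ gives

$$\frac\omega8X\le\frac{2\omega k}{25}+7\eta d=\frac{23}{200}\omega k.$$

So $\ell\le X\le k$, and Claim 3 gives $D-q+\eta d\le2k$. Since $\bar\Pi\preceq I$,

$$\operatorname{avg}\|z_i'-\bar\Pi^{1/2}z_i\|^2\le D-q.$$

Together with (8), this shows $\operatorname{avg}\|\bar\Pi^{1/2}(z_i-\bar x_i)\|^2\le8k$. By (10),

$$\operatorname{avg}\|N\bar x_i\|^2\le2\operatorname{tr}(NQ)+64k/\omega\le65k/\omega.$$

To finish, use $\|Nx_i\|^2\le t\|N\bar x_i\|^2$, $\ tk=800\nu^2/\omega^3$, and $\|x_i-m_i\|\le\nu$. □

So $W$ has dimension at most $r+k$ and fits the rows at the noise level. Its extra directions may leave a row undetermined. The next claim shows that they affect only a few entries. Let $k'=\lfloor16k/\theta^2\rfloor$.

**Claim 5.** Fix a subspace $W$ with $\operatorname{tr}(P_WP_{V^\perp})\le k$ and a stable $S^0$. Put $J(v)=\operatorname{dist}(v,W)+\|v_S\|$. If $k'=0$, then $\|v\|\le3J(v)/\theta$ for all $v$. Otherwise, with probability at least $1-d^{-2}$ over $S^1$, all $v$ satisfy

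$$\|v\|_1\le\frac{C\sqrt d}{\alpha\theta}J(v)+\frac{Ck'\log d}\alpha\|v\|_\infty. \tag{13}$$

*Proof of Claim 5.* The map $P_{V^\perp}$ on $W$ has at most $k'$ singular values above $\theta/4$. On a subspace of $W$ of codimension at most $k'$, stability therefore gives $\|w_{S^0}\|\ge\theta\|w\|/2$.

It follows that the map $w\mapsto w_{S^0}$ on $W$ has at most $k'$ singular values below $\theta/2$. Let $W_0$ be the span of the corresponding singular vectors, and let $u=P_{W_0}v$. Then

$$\|P_Wv-u\|\le\tfrac2\theta\|(P_Wv)_{S^0}\|\le\tfrac2\theta J(v),$$

so $\|v-u\|\le3J(v)/\theta$. This settles the case $k'=0$.

Now let $k'\ge1$. By (F1), there are at most $(Cd)^{k'}$ sets of the form $I=\{j:|u_j|>\lambda\}$ with $u\in W_0$ and $\lambda>0$. By a Chernoff bound and a union bound, with probability at least $1-d^{-2}$ they all satisfy

$$\alpha|I|\le2|I\cap S^1|+Ck'\log d.$$

Integrating over $0<\lambda<\|v\|_\infty$ gives

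$$\alpha\sum_j\min\{|u_j|,\|v\|_\infty\}\le2\|u_{S^1}\|_1+Ck'\|v\|_\infty\log d.$$

Now (13) follows from $\|u_{S^1}\|_1\le4\sqrt d\,J(v)/\theta$ and $|v_j|\le\min\{|u_j|,\|v\|_\infty\}+|v_j-u_j|$. □

We can now finish the proof. Except with probability $n\delta$, every $S_i^0$ is stable. Let

$$v_i=\widehat m_i-m_i,\qquad\rho_i^2=\operatorname{dist}^2(m_i,W)+\nu^2.$$

Since $m_i$ is feasible in step 4, we have $J(v_i)\le4\rho_i$ with $S=S_i$, as well as $\|Z_i-\widehat m_i\|\le\rho_i$ and $\|v_i\|_\infty\le2R$. Claim 4 gives $\operatorname{avg}\rho_i^2\le C\nu^2/\omega^4$.

If $k'=0$, which includes the case $k=\theta^2/32$, Claim 5 gives the Frobenius bound, and this implies (4).

If $k'\ge1$, we must allow for the dependence of $W$ on the sets $S_i$. Take a net of the projectors permitted in Claim 5, with radius $c\alpha\theta/\sqrt d$ in spectral norm. It has $\exp(O(d^2\log n))$ points. For each point, the probability that more than $2n/d^2$ rows have a stable $S_i^0$ but violate (13) is at most $e^{-n/(3d^2)}$. By (3), the union bound costs at most $e^{-d}/2$.

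Passing from a net point to $W$ changes the right side of (13) by at most $\|v\|_1/2$. So (13) holds for $W$, with a larger constant, on all but $2n/d^2$ rows. The remaining rows have $\|v_i\|_1\le2Rd$, and add at most $8R^2$ to $\operatorname{avg}\|v_i\|_1^2$. Thus

$$\Delta\le O_{\alpha,\theta}(\nu\sqrt d+Rk'\log d).$$

Since $k'\ge1$, the maximum defining $k$ is attained by its second term. Hence $k'=O_{\alpha,\theta}(\nu\sqrt d/s)$, and (4) follows. □

## 4 Principal Component Regression

Theorem 1 controls rows in $\ell_1$, so we constrain the coefficients in $\ell_\infty$.

**Algorithm 2: PCR with semirandom observations**

1. Run Algorithm 1 to obtain $Z$.
2. Given a bound $B$, return a minimizer $\widehat\beta$ of $\|y-Z\beta\|$ over $\|\beta\|_\infty\le B$.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and $\|\beta^*\|_\infty\le B$. With probability at least $1-n\delta-e^{-d}-e^{-r}$,*

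$$\mathrm{MSE}(\widehat\beta)\le\frac{10\gamma^2(r+k)}n+O_{\alpha,\theta}\Big(B^2d\,\nu^2\big(1+\tfrac Rs\log d\big)^2\Big).$$

### 4.1 Proof of Theorem 2

For any $\beta$, we have $\|(Z-M^*)\beta\|\le\sqrt n\,\Delta\|\beta\|_\infty$. Let $P_Z$ project onto the column space of $Z$. The fit $Z\widehat\beta$ is the projection of $P_Zy$ onto a convex set that contains $Z\beta^*$. Such a projection does not increase distances, so

$$\|Z(\widehat\beta-\beta^*)\|\le\|P_Z(y-Z\beta^*)\|\le\|P_Z\xi\|+\sqrt nB\Delta.$$

Hence $\|M^*(\widehat\beta-\beta^*)\|\le\|P_Z\xi\|+3\sqrt nB\Delta$. The matrix $Z$ is independent of $\xi$ and has rank at most $r+k$. A chi-square tail bound gives $\|P_Z\xi\|^2\le5\gamma^2(r+k)$ with probability at least $1-e^{-r}$. Squaring and applying (4) completes the proof. □

## 5 The threshold and the minimax rate

**Theorem 3.** *Consider the Gaussian factor model. Fix $\varepsilon\in(0,1/2)$, and let $d\to\infty$ with $d^C\le n\le\exp(r^{1/4})$. When $r\ge\varepsilon d$, the lower limit on $n$ can be taken to be $d^8$.*

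*(a) If $p\ge(1+\varepsilon)r/d$, there is a polynomial time algorithm such that, for every $w$ and every adversary, with probability $1-o(1)$,*

$$\mathrm{MSE}\le C_\varepsilon\Big(\frac{\gamma^2r}n+(d/r)^C\sigma^2r\log^3n\Big)+e^{-d}.$$

*(b) If $p\le(1-\varepsilon)r/d$, then for every estimator there are a $w$ and an adversary such that $\mathrm{MSE}\ge1-o(1)$ with probability at least $1/2-o(1)$.*

*(c) If $p\le1-\varepsilon$, the statement in (b) holds with the bound $\mathrm{MSE}\ge c\min\{1,\varepsilon^2\sigma^2r/\log^3n\}$.*

*Parts (b) and (c) hold for all $\sigma,\gamma\ge0$, even for estimators that know $A$.*

The classical lower bound of order $\min\{1,\gamma^2r/n\}$ holds even when $M^*$ is known, and the zero predictor has MSE at most $1+o(1)$. Together with Theorem 3, these facts give the minimax rate stated in Section 1.1.

### 5.1 Proof of the upper bound

Take $\alpha=\varepsilon r/(2d)$. Except with probability $e^{-c\varepsilon^2r}$, a $(p-\alpha)$-random set has at least $(1+\varepsilon/4)r$ elements, and by (F2) the corresponding rows of $A$ have least singular value at least $c\varepsilon$. Also $\|A\|\le3\sqrt{d/r}$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ over $A$, assumption (A1) holds with

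$$\theta=c\varepsilon\sqrt{r/d},\qquad\delta=e^{-c\varepsilon^2r}=o(1/n).$$

By (F2) and Gaussian tail bounds, (A2) holds with probability $1-o(1)$ for

$$s=c\varepsilon\sqrt{d/r},\qquad R=C\sqrt{\log n},\qquad\nu=2\sigma\sqrt d+e^{-d}.$$

The lower limit on $n$ then implies (3). By linear programming duality and (F3),

$$\min\{\|\beta\|_\infty:A^T\beta=w\}=\max_{u\ne0}\frac{\langle w,u\rangle}{\|Au\|_1}\le B:=\frac{C_\varepsilon\sqrt r}d.$$

If $k\le r$, Theorem 2 gives (a). If $k>r$, the definition of $k$ forces $\sigma\ge c_\varepsilon(r/d)^C$. With suitable constants the bound in (a) then exceeds 2, and we return $\widehat\beta=0$. □

### 5.2 Proof of the lower bounds

We may take $\gamma=0$, since the learner could add response noise itself. Let $\Lambda=\sqrt{6\log n}$. We compare two vectors $w_\varsigma$, indexed by a sign $\varsigma$.

**Lemma 3.** *Suppose that, given $A$, each sample can be generated together with a set $T\subseteq[d]$ and vectors $g,h$, independently across samples, so that:*

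1. *$T$ is $p'$-random and independent of $(A,u,e)$, and $p\le(1-\varepsilon/2)p'$.*
2. *The law of $\Xi=(A,T,g,h,y)$ does not depend on $\varsigma$.*
3. *Outside a set of values of $\Xi$ of probability $o(1/n)$, the entries $x_j$ for $j\in T$ are conditionally independent $N(g_j+\varsigma h_j,\sigma_0^2)$ variables, where $\sigma_0>0$ and $|h_j|\le\varepsilon\sigma_0/(8\Lambda)$.*

*Then there are adversaries for which the two joint laws of $A$ and the observed data have total variation distance $o(1)$.*

*Proof.* Let $\varphi_{j,\varsigma}$ be the density in condition 3. Draw independent uniform variables $\upsilon_j\in[0,1]$ and set

$$S=\{j\in T:\upsilon_j\le p/p'\},\qquad S'=\Big\{j\in T:\upsilon_j\le\frac{\varphi_{j,-\varsigma}(x_j)}{\varphi_{j,\varsigma}(x_j)}\Big\}.$$

For the exceptional values of $\Xi$, set $S'=\emptyset$. The set $S$ is $p$-random and independent of $(A,u,e)$. The adversary draws $S'$ from its conditional law given $(A,u,e,S)$ and reveals $S\cup S'$.

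Given a non-exceptional $\Xi$, the coordinates in $T$ behave independently. Coordinate $j$ enters $S'$ with value $x$ at density $\min\{\varphi_{j,+}(x),\varphi_{j,-}(x)\}$. So the law of $(A,y,S',x_{S'})$ does not depend on $\varsigma$.

It remains to show that $S\subseteq S'$ in every row, with probability $1-o(1)$. If $|x_j-g_j-\varsigma h_j|\le\Lambda\sigma_0$, then $|x_j-g_j|\le2\Lambda\sigma_0$. The density ratio is then at least

$$\exp\big(-2|h_j||x_j-g_j|/\sigma_0^2\big)\ge e^{-\varepsilon/2}\ge p/p'.$$

The total failure probability is at most $2nd\,e^{-\Lambda^2/2}+o(1)=o(1)$. □

By (F2), with probability $1-o(1)$ we have $\mathrm{MSE}(\widehat\beta)\ge(1-o(1))\|A^T\widehat\beta-w\|^2$. The vector $A^T\widehat\beta$ cannot be at distance less than $\|w_+-w_-\|/2$ from both candidates. So whenever Lemma 3 applies, one of the two hypotheses has

$$\mathrm{MSE}\ge(1-o(1))\,\|w_+-w_-\|^2/4 \tag{14}$$

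with probability at least $1/2-o(1)$. Let $a^1,a^2$ be the first two columns of $A$. Their entries are at most $\Lambda/\sqrt r$ in absolute value, except with probability $o(1/n)$.

*Proof of (b).* Let $w_\varsigma=(\varsigma,0,\dots,0)$ and $p'=(1-\varepsilon/2)r/d$. Let $A'$ be the submatrix of $A$ with rows in $T$ and columns $2,\dots,r$. Except with probability $e^{-c\varepsilon^2r}$, we have $|T|\le(1-\varepsilon/4)r$ and, by (F2),

$$A'A'^T\succeq\sigma_0^2I,\qquad\sigma_0=\varepsilon/16.$$

Given $A$ and $T$, the vector $x_T-\varsigma y\,a^1_T$ is independent of $y$ and has law $N(0,A'A'^T+\sigma^2I)$. We can therefore write it as a sum of independent vectors

$$g\sim N\big(0,\,A'A'^T+(\sigma^2-\sigma_0^2)I\big)\quad\text{and}\quad N(0,\sigma_0^2I).$$

In other words, the other $r-1$ factors act as independent noise on $T$. Take $h=y\,a^1$. When $|y|\le\Lambda$, we have $|h_j|\le\Lambda^2/\sqrt r$. This is at most $\varepsilon\sigma_0/(8\Lambda)$ for large $d$, because $\Lambda^3=O(r^{3/8})$. Lemma 3 applies, and (14) gives (b). □

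*Proof of (c).* Assume $\sigma>0$. Take $p'=1$, $\sigma_0=\sigma$ and

$$w_\varsigma=(\cos\phi,\varsigma\sin\phi,0,\dots,0),\qquad\sin\phi=\min\Big\{1,\frac{\varepsilon\sigma\sqrt r}{16\Lambda^3}\Big\}.$$

Generate $u$ by rotating the first two coordinates of a standard Gaussian vector $\tilde u$ through the angle $\varsigma\phi$. Then $y=\tilde u_1$ and $Au=g+\varsigma h$, where $g$ does not depend on $\varsigma$ and

$$h=\sin\phi\,(\tilde u_1a^2-\tilde u_2a^1).$$

When $|\tilde u_1|,|\tilde u_2|\le\Lambda$, we have $|h_j|\le2\Lambda^2\sin\phi/\sqrt r\le\varepsilon\sigma/(8\Lambda)$. Lemma 3 applies, and (14) gives (c). □

**Remark (the SDP misses the threshold).** Suppose there is no noise and no adversary, $r/d\to\rho\in(0,1)$, and $p\in(\rho,1)$ is fixed. If $M^*=U^*\Sigma^*V^{*T}$ minimizes the nuclear norm among completions, then some $Y$ supported on the observed entries has $\|Y\|\le1$ and $YV^*=U^*$.

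Row $Y_i$ is supported on $S_i$ and orthogonal to an $(r-1)$-dimensional subspace of $V$, so it lies in a space of dimension $|S_i|-r+1$. It has inner product $\|U_i^*\|$ with the remaining unit vector of $V$. By rotation invariance, that vector is uniform in a space of dimension $d-r+1$ containing the former space. Concentration on the sphere then gives, with probability $1-o(1)$,

$$d\ge\|Y\|_F^2\ge(1-o(1))\,r\,\frac{1-\rho}{p-\rho}.$$

So exact recovery by the SDP requires $p\ge2\rho-\rho^2$.

## 6 Conclusion

In the Gaussian factor model with semirandom observations, regression from polynomially many samples becomes possible at the sampling rate where rows become completable. A likelihood with simulated masks reaches this rate in polynomial time. At proportional rank it also gives the minimax dependence on both noise levels, up to logarithms.

Two quantitative questions remain. Our analysis needs about $d^7$ samples even at proportional rank, and we have not tried to optimize this. For $r\ll d$ the threshold is still sharp, but our upper and lower bounds on the effect of covariate noise differ by a power of $d/r$.

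## References

Agarwal, A., Shah, D., Shen, D., and Song, D. (2019). On robustness of principal component regression. *NeurIPS*.

Bhaskara, A., Ruwanpathirana, K., and Wijewardena, M. (2021). Principal component regression with semirandom observations via matrix completion. *AISTATS*.

Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*.

Caramanis, C., Kalavasis, A., and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5).

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1.

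Gao, X., Chen, B., and Cheng, Y. (2026). Semi-random noisy and one-bit matrix completion via nonconvex optimization. *AISTATS*.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41.

Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. (2024). Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*.

Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40(3).

Ma, T., Verchand, K., Berrett, T., Wang, T., and Samworth, R. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Pimentel-Alarcón, D., Boston, N., and Nowak, R. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4).

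Verchand, K., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.

Xin, B. and Wipf, D. (2014). Exploring algorithmic limits of matrix rank minimization under affine constraints. arXiv:1406.2504.
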